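# The Price of Unknown Within-Subject Dependence in Varying-Coefficient Mixed Effects Models with Sparse Functional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how many subjects are needed to exploit within-subject dependence that has no smoothness or low-rank structure. Each of $n$ response curves lives on a grid of $D$ sites, and each site is recorded independently with probability $m/D$. Suppose that covariates, coefficients, variances and kurtoses are bounded, and that the noise variance is bounded below. When $n/D$ and $D/m$ exceed a constant, the minimax relative excess risk over the known-covariance generalized least squares bound has exact order $\min\{(D/n)^{1/2},D^2/(nm)\}$. Thus $n/D\to\infty$ suffices for efficiency, even if almost no pair of sites is ever observed together. For bounded random effects with an arbitrary law and standard normal measurement errors, we also estimate the slopes with relative excess risk at most $e^{Cm}(D/n)^{1/2}$ over the information bound of an oracle who knows that entire law. For fixed $m$ this rate is sharp when $D\ll n\ll D^3$, and the exponential dependence on $m$ cannot be avoided.

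**Keywords** Functional varying coefficient models · Within-subject correlation · Feasible generalized least squares · Adaptive estimation · Minimax lower bound

## 1 Introduction

In imaging and longitudinal studies, a response curve is often defined on a grid of sites, of which only a few are recorded for each subject. A standard description of such data is the varying-coefficient mixed effects model

$$Y_i(t)=x_i^T\alpha(t)+\eta_i(t)+\varepsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$ is a covariate vector, $\eta_i$ is a random effect and $\varepsilon_i$ is measurement error. Cai et al. (2020), for example, fit (1) to 213 white matter tract profiles, using 15 of the 83 grid points of each.

Much work has asked how to use the dependence induced by $\eta_i$. Lin and Carroll (2000) found that conventional kernel estimating equations do best by ignoring it. Wang (2003) and Wang et al. (2005) showed that it reduces the variance when used properly. Li (2011), Zhou et al. (2018) and Cai et al. (2020) obtained feasible procedures by smoothing the covariance surface. The last of these papers requires a uniformly consistent covariance estimator in its Condition (C6).

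However, these results do not say when estimating the dependence pays off. Classical expansions of the cost of estimated weights (Kackar and Harville 1984; Rothenberg 1984) keep the number of covariance parameters fixed. Minimax rates for the mean curve (Cai and Yuan 2011) do not resolve the constant factor at stake. Suppose that there are $D$ sites and about $m$ observations per subject. Without smoothness, about $D^2/m^2$ subjects are needed before a given pair of sites is seen together even once. Nonlinear dependence looks harder still, since for fixed $m$ it involves about $D^m$ unknown joint distributions.

We show that these counts are misleading. Our results assume independent sampling of the sites and bounded covariates and coefficients. They are as follows.

(i) Assume bounded variances and kurtoses and a noise variance bounded below. If $n/D$ and $D/m$ exceed a constant, the minimax relative excess risk over the known-covariance generalized least squares (GLS) bound has exact order
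$$\rho=\min\Big\{\Big(\frac Dn\Big)^{1/2},\ \frac{D^2}{nm}\Big\}.\tag{2}$$
No logarithm is lost, and the threshold $n\asymp D$ does not depend on $m$.

(ii) Assume bounded random effects and standard normal measurement errors. One slope estimator attains the information bound of an oracle who knows the whole law of $\eta_i$, up to a factor $1+e^{Cm}(D/n)^{1/2}$, uniformly over all such laws.

(iii) For fixed $m$, the rate in (ii) is sharp when $D\ll n\ll D^3$. In this range, ignorance of the whole law costs the same order as ignorance of the covariance. If $m$ and $nm/D$ both grow, the number of subjects needed in (ii) is $De^{\Theta(m)}$.

The closest work on efficiency with non-monotone missing data is Berrett (2024). It attains the efficiency bound in fixed dimension, under smoothness conditions and with a sample of complete records. Robins and Ritov (1997) showed that in general missing data models such bounds need not be uniformly attainable without smoothness. Covariance estimation from randomly missing entries was studied by Lounici (2014) and Abdalla (2023). In our notation, the operator norm bound in the latter is informative only when $n\gg D^2/m^2$. Nearly linear sample size is known to suffice for recovering low-rank or bounded max-norm matrices (Srebro and Shraibman 2005; Cao et al. 2023), and related results hold for mixtures of discrete distributions (Li et al. 2015). These papers do not concern efficiency.

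We borrow augmented weighting (Robins et al. 1994), one-step estimation with sample splitting (Bickel 1982; Schick 1986), uniform median-of-means estimation (Lugosi and Mendelson 2019; Depersin 2020) and the integration by parts of score matching (Hyvärinen 2005). The main new steps are a sharp bound on the loss from a wrong working covariance (Lemma 2) and a reduction of excess risk to the error of predicting a score (Lemma 4).

Section 2 constructs the estimators, Section 3 states their properties and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methods

Let the sites be $1,\dots,D$, with $D\ge2$, and write (1) as
$$Y_i=\alpha x_i+e_i,\qquad e_i=\eta_i+\varepsilon_i\in\mathbb R^D,$$
where $\alpha$ is the $D\times p$ matrix with rows $\alpha(t)^T$. The covariates are normalized so that $n^{-1}\sum_ix_ix_i^T=I_p$. We observe $Y_i$ on a set $S_i$ that contains each site independently with probability $\pi=m/D$. Put $\lambda=1/\pi$, and let $N=n\pi$ be the expected number of observations per site. Let $\Pi_S$ be the diagonal projection onto the sites in $S$, and write $\Pi_i=\Pi_{S_i}$.

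We choose units in which the noise variance is at least one. For a given $\kappa\ge2$, the covariance $V$ of $e_i$ is only assumed to lie in
$$\mathcal V=\{V:\ V\succeq I_D,\ \max_tV_{tt}\le\kappa\}.$$
Let $P_S(V)$ equal $(V_{SS})^{-1}$ on $S\times S$ and zero elsewhere, and set $J(V)=EP_S(V)$. This matrix is the grid counterpart of the operator $f\gamma_1(\mathcal I+\mathcal A)$ in Cai et al. (2020).

The subjects are split into four balanced folds $I_1,\dots,I_4$, described in Appendix A.1. Fold indices are read modulo 4.

### 2.1 Initial estimation

The vector $Z_i=\lambda\Pi_iY_i$ is observable and has the same mean as $Y_i$. The initial estimate of $\alpha$ from a fold is the least squares coefficient of $Z_i$ on $x_i$ in that fold.

For a set $I$ of at least $2p$ subjects, let $H$ be the residual projection matrix of the regression on $(x_i)_{i\in I}$. The raw covariance
$$U_I=\frac1{\operatorname{tr}H}\Big\{\sum_{i,j\in I}H_{ij}Z_iZ_j^T-(1-\pi)\sum_{i\in I}H_{ii}\operatorname{diag}(Z_iZ_i^T)\Big\}\tag{3}$$
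is unbiased for $V$.

To fit a covariance on a fold $I$, divide it into $K$ blocks of nearly equal size. Here $K$ is the smallest odd integer above $K_0D$, and $K_0$ is a large absolute constant. Let $U_1,\dots,U_K$ be the raw covariances of the blocks, and define
$$T_1(W)=\sup_{u\ne0}\frac{|\operatorname{med}_k u^T(U_k-W)u|}{u^T(W+\lambda I_D)u},\qquad T_2(W)^2=\frac1D\sum_t(U_I-W)_{tt}^2 .$$
The estimate $\hat V$ is a measurable minimizer over $W\in\mathcal V$ of
$$T(W)=\max[T_1(W),\min\{T_2(W),1/4\}].\tag{4}$$

### 2.2 Refined estimation using the covariance

- *Step 0* For each fold $c$, compute the initial estimate $\tilde\alpha_c$ from $I_{c+1}$ and the covariance estimate $\hat V_c$ from $I_{c+2}$.
- *Step 1* For $i\in I_c$, form the completed curve
$$Y_i^*=\tilde\alpha_cx_i+J(\hat V_c)^{-1}P_{S_i}(\hat V_c)(Y_i-\tilde\alpha_cx_i).\tag{5}$$
- *Step 2* Set $\hat\alpha=n^{-1}\sum_iY_i^*x_i^T$.

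### 2.3 Refined estimation using the whole law

Now let $\eta_i$ have an arbitrary law $G$ on $[-L,L]^D$, and let $\varepsilon_i\sim N(0,I_D)$. The covariates are centered and the intercept is absorbed into $\eta_i$, so that $\alpha$ consists of slopes. For $y$ supported on $S$, define
$$\ell_h(S,y)=\exp\Big\{\sum_{t\in S}\big(h_ty_t-\tfrac12h_t^2\big)\Big\},\qquad \ell_G=\int\ell_h\,G(dh),\qquad \psi_G=y-\nabla\log\ell_G .$$
Gradients are taken in the coordinates $t\in S$ of $y$. Thus $\psi_G$ is the location score of $\Pi_Se$, and $\mathcal I(G)=E_G\psi_G\psi_G^T$ is the information matrix.

Let $E_0$ denote expectation under $y=\Pi_S\varepsilon$, and put
$$w=\prod_{t\in S}2e^{L^2/2}\cosh(Ly_t),\qquad \langle G,G'\rangle_w=E_0\big[w\{|S|\ell_G\ell_{G'}+\nabla\ell_G^T\nabla\ell_{G'}\}\big],$$
$$k_h(S,y)=w\,\ell_h\sum_{t\in S}\big[1+h_t\{y_t-L\tanh(Ly_t)-h_t\}\big].$$
Gaussian integration by parts gives $E_Gk_h=\langle G,\delta_h\rangle_w$, where $\delta_h$ is the point mass at $h$.

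In this subsection, the initial regressions include an intercept, which is then discarded. For fold $c$, let $\bar\alpha_c$ be the initial estimate from $I_{c+3}$ with its entries clipped to $[-L,L]$. Let $\bar k_h$ be the average of $k_h\{S_i,\Pi_i(Y_i-\bar\alpha_cx_i)\}$ over $i\in I_{c+2}$. Define $\hat G_c$ as a measurable minimizer of
$$\|G'\|_w^2-2\int\bar k_h\,G'(dh)\tag{6}$$
over all laws $G'$ on $[-L,L]^D$. The estimator $\hat\alpha^{\rm np}$ is given by Step 2, with (5) replaced by
$$Y_i^*=\tilde\alpha_cx_i+\mathcal I(\hat G_c)^{-1}\psi_{\hat G_c}\{S_i,\Pi_i(Y_i-\tilde\alpha_cx_i)\}.$$

**Remark 1** Neither (4) nor (6) involves a bandwidth, a rank or a penalty. These constructions are meant to settle what is statistically possible, and we do not claim that they can be computed in polynomial time.

## 3 Theoretical properties

Conditions (C1)–(C4) are listed in Appendix A.1. The positive constants $c,C,C_0$ depend only on the bounds $L$ and $\kappa$ in those conditions, and $\|\cdot\|$ is the Frobenius norm.

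The linear expansion of the known-covariance GLS estimator and its risk are
$$\alpha^*=\alpha+\frac1n\sum_iJ(V)^{-1}P_{S_i}(V)e_ix_i^T,\qquad \mathcal B(V)=\frac pn\operatorname{tr}J(V)^{-1}.$$
For Gaussian errors, $\mathcal B(V)$ is the Cramér–Rao bound. Define
$$\mathcal R=\inf_{\check\alpha}\ \sup\ E\|\check\alpha-\alpha\|^2/\mathcal B(V),$$
where the infimum is over all estimators, and the supremum is over all coefficients and error laws satisfying (C1) and (C3).

**Theorem 1** *Under (C1)–(C3), if $n\ge C_0D$, then $\hat\alpha$ is unbiased and*
$$E\|\hat\alpha-\alpha\|^2-\mathcal B(V)=E\|\hat\alpha-\alpha^*\|^2\le C\rho\,\mathcal B(V).$$
*If the true $V$ is used in (5), then $\rho$ may be replaced by $1/N$.*

**Theorem 2** *Under (C1)–(C2), suppose that $m\le D/C_0$. Then $\mathcal R\ge1+c\rho$ if $n\ge C_0D$, and $\mathcal R\ge1+c-C/N$ if $n<C_0D$. Both bounds remain true when the supremum is restricted to Gaussian errors.*

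**Corollary 1** *Under (C1)–(C2), let $m\le D/C_0$. If $n\ge C_0D$, then $\mathcal R-1\asymp\rho$. Along any sequence with $N\to\infty$, we have $\mathcal R\to1$ if and only if $n/D\to\infty$.*

When the coefficient functions are smooth, one will smooth $\hat\alpha$ across sites. For bounded $m$ the efficiency survives this step.

**Corollary 2** *Under the conditions of Theorem 1, let $\mathcal K$ be a nonrandom $D\times D$ matrix each of whose columns has squared norm at most $L\|\mathcal K\|^2/D$. Then*
$$E\|\mathcal K\hat\alpha-\alpha\|^2\le(1+Cm^7\rho)\,E\|\mathcal K\alpha^*-\alpha\|^2 .$$

**Remark 2** Let $m$ be bounded and $D\ll n\ll D^2$. A given pair of sites is observed together with probability at most $n\pi^2\to0$. The Gaussian law with $V=2I_D$ then cannot be distinguished from the one obtained by setting $V_{12}=V_{21}=1$. Hence no estimator of $V$ is consistent in the entrywise maximum norm uniformly over $\mathcal V$, and yet $\hat\alpha$ is efficient. Positive semidefiniteness takes the place of smoothness.

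We turn to the model of Section 2.3. The Cramér–Rao bound with $G$ known is $\mathcal B^*(G)=p\operatorname{tr}\mathcal I(G)^{-1}/n$. By Lemma 1, it never exceeds $\mathcal B(V)$. Define $\mathcal R^*$ like $\mathcal R$, with $\mathcal B^*(G)$ in place of $\mathcal B(V)$ and (C4) in place of (C3).

**Theorem 3** *Under (C1), (C2) and (C4), if $n\ge C_0D$, then for every law $G$ on $[-L,L]^D$,*
$$E\|\hat\alpha^{\rm np}-\alpha\|^2\le\big\{1+e^{Cm}(D/n)^{1/2}\big\}\,\mathcal B^*(G).$$

**Theorem 4** *Assume (C1), (C2) and $\sum_ix_i=0$.*

*(i) There are positive constants $c_m,C_m$, depending only on $m$ and $L$, such that $\mathcal R^*\ge1+c_m(D/n)^{1/2}$ whenever $C_mD\le n\le c_mD^3$.*

*(ii) If $m\to\infty$, $N\to\infty$ and $n\le De^{m/12}$, then $\liminf\mathcal R^*\ge1/i_0$. Here $i_0<1$ is the Fisher information for location of $\frac12N(1,1)+\frac12N(-1,1)$.*

**Remark 3** For fixed $m$, the condition $n/D\to\infty$ only says that a typical site is observed many times. Theorem 3 shows that this already gives full efficiency, for every bounded random effect. For growing $m$ the two notions of efficiency separate. The GLS bound still needs only $n\gg D$, whereas the full information bound needs $n/D$ exponential in $m$.

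## 4 Conclusions

We have found the exact order of the cost of an unknown, unstructured within-subject covariance in model (1) on a randomly sampled grid. For bounded random effects, standard normal noise and fixed $m$, an entirely unknown law costs the same order when $D\ll n\ll D^3$. In both problems the relevant quantity is the number of subjects relative to the number of sites, and not to the number of pairs or tuples of sites.

Several questions remain open. One is whether polynomial-time estimators attain these rates. Another is how the rates change under unequal or dependent sampling of sites. A third is whether Theorem 3 extends to an unknown noise law.

## Appendix

### A.1 Regularity conditions, notation and lemmas

Fix $L\ge2$ and $\kappa\ge2$.

- (C1) The $x_i$ are nonrandom, $|x_i|\le L$ and $n^{-1}\sum_ix_ix_i^T=I_p$. The entries of $\alpha$ lie in $[-L,L]$.
- (C2) The sets $S_i$ are independent of one another and of the errors. Each contains every site independently with known probability $m/D$, where $1\le m\le D$.
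- (C3) The $e_i$ are i.i.d. with mean zero and covariance $V\in\mathcal V$, and $E(u^Te_i)^4\le L^2(u^TVu)^2$ for all $u$.
- (C4) $\sum_ix_i=0$, and the $e_i=\eta_i+\varepsilon_i$ are i.i.d. The law $G$ of $\eta_i$ is supported on $[-L,L]^D$, and $\varepsilon_i\sim N(0,I_D)$ is independent of $\eta_i$.

Conditions (C3) and (C4) are alternatives. Condition (C1) implies $p\le L^2$. We write $\iota_t$ for a coordinate vector, $\|\cdot\|_{\rm op}$ for the operator norm and $V+\lambda$ for $V+\lambda I_D$. We abbreviate $P=P_S(V)$, $J=J(V)$, $\psi=\psi_G$ and $\mathcal I=\mathcal I(G)$. Note that $P\preceq\Pi_S$ and $PV\Pi_S=\Pi_S$.

To construct the folds, consider the fractional assignments of subjects in which each fold receives exactly a quarter of $\sum_i(1,x_i,x_ix_i^T)$. They form a nonempty polytope, and a vertex of it splits at most $4(1+p+p^2)$ subjects. Assign those subjects arbitrarily. For $n\ge C$ this gives
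$$|I_c|\ge\frac n5,\qquad \Omega_c:=\frac1n\sum_{i\in I_c}x_ix_i^T\succeq\frac{I_p}5,\qquad \Big|\sum_{i\in I_c}x_i-\frac14\sum_{i=1}^nx_i\Big|\le C.\tag{A.1}$$

**Lemma 1** *(a) For $V\in\mathcal V$, we have $\lambda I_D\preceq J^{-1}\preceq V+\kappa\lambda$. In particular, $\mathcal B(V)\asymp\lambda D/n$.*

*(b) Under (C4), with $V=\operatorname{cov}(e)$, we have $\lambda I_D\preceq\mathcal I^{-1}\preceq J^{-1}\preceq CD\,I_D$.*

*(c) Assume (C1), (C2), $n\ge C_0D$, and either (C3) or (C4). The error $b$ of an initial estimate satisfies $Eb=0$ and $Ebb^T\preceq C(V+\lambda)/n$. Under (C4), its rows satisfy $E|b_t|^4\le C/N^2$.*

*Proof* If random vectors satisfy $Eaa'^T=I_D$, then $(Ea'a'^T)^{-1}\preceq Eaa^T$.

For (a), apply this with $a=\lambda\Pi_Se$ and $a'=Pe$, noting that $Eaa^T=V+(\lambda-1)\operatorname{diag}V$. The lower bound follows from $P\preceq\Pi_S$.

For (b), integration by parts gives $E(\psi\mid S)=0$ and $E(\Pi_Se\,\psi^T\mid S)=\Pi_S$. Take $a=J^{-1}P(e-Ee)$ and $a'=\psi$, and use (a) with $\kappa=1+L^2$. Since $\psi=E(\Pi_S\varepsilon\mid S,\Pi_Se)$, we also have
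$$\mathcal I=\pi I_D-E\operatorname{cov}(\Pi_S\eta\mid S,\Pi_Se),\tag{A.2}$$
which gives the lower bound.

For (c), if the estimate is computed on the fold $I$, then (A.1) gives
$$b=\frac1n\sum_{i\in I}(Z_i-EZ_i)z_i^T,\qquad |z_i|\le C,\qquad \frac1n\sum_{i\in I}x_iz_i^T=I_p,\tag{A.3}$$
for nonrandom vectors $z_i$. Now $\operatorname{cov}Z_i=V+(\lambda-1)\operatorname{diag}(EY_iY_i^T)$, and $E|Z_i(t)|^4\le C\lambda^3$. The claims follow by expanding the moments. □

For $V,W\in\mathcal V$ and $\Delta=W-V$, let $\delta(V,W)$ be the smallest $\delta$ such that
$$\pm\Delta\preceq\delta(V+\lambda),\qquad \pm\Delta\preceq\delta(W+\lambda),\qquad D^{-1}\sum_t\Delta_{tt}^2\le\delta^2 .$$
Put $\omega(\delta)=\min(\delta,\lambda\delta^2)+\delta^2$.

**Lemma 2** *Let $V,W\in\mathcal V$, $Q=P_S(W)$, $A=J(W)$ and*
$$X=E\{(A^{-1}Q-J^{-1}P)V(A^{-1}Q-J^{-1}P)^T\}.$$
*Then $\operatorname{tr}X\le C\lambda D\,\omega(\delta)$, where $\delta=\delta(V,W)$.*

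*Proof* Since $QVP=Q$, we have $X=A^{-1}E(QVQ)A^{-1}-J^{-1}$. Let
$$M=E\{(Q-P)V(Q-P)\}=E(Q\Delta P\Delta Q).$$
Expanding gives $A^{-1}MA^{-1}-X=(J^{-1}-A^{-1})J(J^{-1}-A^{-1})\succeq0$. Put $\tilde M=A^{-1/2}MA^{-1/2}$. Use $A^{-1}\preceq W+\kappa\lambda$ twice, together with $\operatorname{tr}W\le\kappa D$ and $W\succeq I_D$, to get
$$\operatorname{tr}X\le\operatorname{tr}(A^{-1}\tilde M)\le\kappa D\|\tilde M\|_{\rm op}+\kappa\lambda\operatorname{tr}(A^{-1}M)\le\kappa D\|\tilde M\|_{\rm op}+C\lambda^2\operatorname{tr}(WM).\tag{A.4}$$

*The first term.* Let $\tau_j$ be the eigenvalues of $W_{SS}^{-1}V_{SS}$. Since $V+\lambda\preceq2\lambda V$, and likewise for $W$, we have $|\tau_j-1|\le2\lambda\delta\min(1,\tau_j)$. Hence $(\tau_j-1)^2/\tau_j\le\min(2\lambda\delta,4\lambda^2\delta^2)$. These ratios are the eigenvalues of $(Q-P)V(Q-P)$ relative to $Q$ on $S$. Taking expectations gives $\|\tilde M\|_{\rm op}\le4\lambda\,\omega(\delta)$.

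*The second term.* By the arithmetic–geometric mean inequality,
$$\operatorname{tr}(WM)=E\sum_j\frac{(\tau_j-1)^2}{\tau_j}\le\tfrac12E\operatorname{tr}(P\Delta P\Delta)+\tfrac12E\operatorname{tr}(Q\Delta Q\Delta).$$
By symmetry it suffices to bound the term in $P$. Let $\Sigma=V-I_D$ and $\Gamma=\Sigma+\lambda$. For $u$ supported on $S$ and any vectors $g,h$,
$$2g^Tu-u^TVu\le h^T\Sigma h+|\Pi_S(g-\Sigma h)|^2 .$$
Maximize over $u$ and choose $h=\Gamma^{-1}g$. With $g_t=\lambda\Gamma^{-1}\iota_t$, this gives
$$P\preceq\bar P:=\Gamma^{-1}(\Sigma+\lambda^2\Pi_S)\Gamma^{-1}=\Gamma^{-1}+\sum_t(1_{t\in S}-\pi)g_tg_t^T.$$
The bound is linear in the independent sampling indicators. With $\tilde\Delta=\Gamma^{-1/2}\Delta\Gamma^{-1/2}$, it follows that
$$E\operatorname{tr}(P\Delta P\Delta)\le E\operatorname{tr}(\bar P\Delta\bar P\Delta)\le\|\tilde\Delta\|^2+\pi\sum_t(g_t^T\Delta g_t)^2 .\tag{A.5}$$
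We have $\|\tilde\Delta\|_{\rm op}\le2\delta$. Because $V$ and $W$ are positive semidefinite, the nuclear norm of $\tilde\Delta$ is at most $\operatorname{tr}\{\Gamma^{-1}(V+W)\}\le2\kappa m$. Therefore
$$\|\tilde\Delta\|^2\le\min(4\kappa m\delta,4D\delta^2)\le4\kappa m\,\omega(\delta).\tag{A.6}$$

Next write $g_t=\iota_t-h_t$, where $h_t=\Gamma^{-1}\Sigma\iota_t$ satisfies $h_t^T\Gamma h_t\le\Sigma_{tt}\le\kappa$. Then
$$g_t^T\Delta g_t=\Delta_{tt}-2\iota_t^T\Delta h_t+h_t^T\Delta h_t,\qquad |h_t^T\Delta h_t|\le2\kappa\delta,$$
$$\sum_t(\iota_t^T\Delta h_t)^2\le\kappa\operatorname{tr}(\tilde\Delta^2\Gamma)\le\kappa\big(\lambda\|\tilde\Delta\|^2+4\kappa D\delta^2\big).$$
Thus (A.5) is at most $Cm\,\omega(\delta)$. Since $\lambda^2m=\lambda D$, the lemma follows from (A.4). □

**Lemma 3** *Under (C1)–(C3), if $n\ge C_0D$, then $E\,\delta(V,\hat V)^2\le CD/n$.*

*Proof* Fix $u$, and put $\zeta_{it}=\lambda1_{t\in S_i}-1$, which has mean zero and variance $\lambda-1$. Let
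$$a_i=u^T(Z_i-\alpha x_i)=u^Te_i+\sum_tu_t\zeta_{it}Y_i(t).$$
The matrix $H$ annihilates the covariates, and $\zeta_{it}^2-(1-\pi)\lambda^21_{t\in S_i}=-\zeta_{it}$. Hence
$$u^TU_Iu=\frac1{\operatorname{tr}H}\Big\{\sum_{i\ne j}H_{ij}a_ia_j+\sum_iH_{ii}q_i\Big\},$$
where
$$q_i=(u^Te_i)^2+2u^Te_i\sum_tu_t\zeta_{it}Y_i(t)+\sum_{t\ne t'}u_tu_{t'}\zeta_{it}\zeta_{it'}Y_i(t)Y_i(t')-\sum_tu_t^2\zeta_{it}Y_i(t)^2 .$$
Thus $Eq_i=u^TVu$. By (C3), $Ea_i^2\le Cu^T(V+\lambda)u$ and
$$Eq_i^2\le C\Big\{(u^TVu)^2+\lambda|u|^2u^TVu+\lambda^2\sum_{t\ne t'}u_t^2u_{t'}^2+\lambda\sum_tu_t^4\Big\}.$$
Also $\operatorname{tr}H\ge|I|/2$ and $\sum_{i\ne j}H_{ij}^2\le p$. So $U_I$ is unbiased, and
$$\operatorname{var}(u^TU_Iu)\le\frac{C\{u^T(V+\lambda)u\}^2}{|I|},\qquad \operatorname{var}\{(U_I)_{tt}\}\le C\Big(\frac\lambda{|I|}+\frac{\lambda^2}{|I|^2}\Big).\tag{A.7}$$
In particular, $ET_2(V)^2\le CD/n$.

Call block $k$ bad for $u$ if $|u^T(U_k-V)u|>\tau\,u^T(V+\lambda)u$, where $\tau=C(K/n)^{1/2}$. By (A.7), we can choose $C$ so that this event has probability at most $1/8$. For large $C_0$ we have $\tau\le1/4$.

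The set of bad blocks is determined by the signs of $2K$ quadratic polynomials in $u\in\mathbb R^D$. These polynomials have at most $(32eK/D)^D$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). By symmetrization and the maximal inequality for finite classes, the expected supremum over $u$ of the fraction of bad blocks is at most
$$\tfrac18+2\{2(D/K)\log(32eK/D)\}^{1/2}\le\tfrac14$$
when $K_0$ is large. By the bounded differences inequality, the event $\mathcal G=\{T_1(V)\le\tau\}$ has probability at least $1-e^{-K/32}$.

On the complement, use $T_1(V)\le\operatorname{med}_kF_k$, where $F_k=\|(V+\lambda)^{-1/2}(U_k-V)(V+\lambda)^{-1/2}\|$. Polarization of (A.7) gives $EF_k^2\le\sigma^2:=CD^2K/n$. Hence $\Pr(\operatorname{med}_kF_k>x)\le(4\sigma^2/x^2)^{K/2}$, and $ET_1(V)^4\le C\sigma^4$. It follows that
$$D^2E\{T_1(V)^21_{\mathcal G^c}\}\le CD^4(K/n)e^{-K/64}\le CD/n.\tag{A.8}$$

Finally, let $T=T(V)$ and $\Delta=\hat V-V$. Since $T(\hat V)\le T$,
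$$|u^T\Delta u|\le T\{u^T(V+\lambda)u+u^T(\hat V+\lambda)u\}.$$
If $T\le1/4$, the two matrix inequalities defining $\delta$ therefore hold with $3T$. If $T>1/4$, then $\mathcal G$ fails and $T=T_1(V)$. In that case they hold with $\kappa m\le4\kappa DT$, because both matrices have norm at most $\kappa D$. The root mean square of the $\Delta_{tt}$ is at most $2T$ if $T<1/4$, and at most $\kappa\le4\kappa T$ otherwise. Thus
$$\delta(V,\hat V)\le4\kappa\{T_1(V)+T_2(V)\}+4\kappa D\,T_1(V)1_{\mathcal G^c},$$
and (A.8) completes the proof. □

For the lower bounds, let $\theta$ be uniform on a finite set. Given $\theta$, let $\eta_i$ have a symmetric law with variances at most one, and let $\varepsilon_i\sim N(0,I_D)$. Write $\psi_i$ for the score of subject $i$, and $\mathcal I$ for the information matrix; both depend on $\theta$. Then $\pi/2\le\mathcal I_{tt}\le\pi$.

Give the entries of $\alpha$ independent priors with a fixed smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information. Put
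$$\mathcal D=(S_i,\Pi_ie_i)_{i\le n},\qquad \Lambda_t=E\operatorname{var}\{\psi_1(t)\mid\mathcal D\}.$$

**Lemma 4** *(a) Under (C1)–(C2), the Bayes risk of any estimator exceeds $E(p\operatorname{tr}\mathcal I^{-1}/n)$ by at least*
$$\frac pn\sum_t\Big[\lambda^2\Lambda_t-\frac{C\lambda}N-8\lambda^3\operatorname{var}(\mathcal I_{tt})-E\Big\{(\mathcal I^{-1})_{tt}-\frac1{\mathcal I_{tt}}\Big\}\Big].$$

*(b) Suppose that $\theta=(\theta_t,\theta_{-t})$, where $\theta_t$ is uniform on $\{\pm1\}^r$ and independent of $\theta_{-t}$. Suppose that $\theta_t$ affects a subject's data only through the conditional density $f_{\theta_t}(y\mid z)$ of $e(t)$ given $z=(S\setminus t,\Pi_{S\setminus t}e)$. Assume that for each $\theta_{-t}$ there is a density $f_0$ with $N\,E\,\mathrm{KL}(f_{\theta_t}\|f_0)\le r/4$. Assume also that, with probability at least $1/2$ over $\theta_{-t}$,*
$$E_z\int(\partial_y\log f_\vartheta-\partial_y\log f_{\vartheta'})^2\min(f_\vartheta,f_{\vartheta'})\,dy\ge\beta|\vartheta-\vartheta'|^2\tag{A.9}$$
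*for all $\vartheta,\vartheta'\in\{\pm1\}^r$. Then $\Lambda_t\ge\pi\beta r/8$.*

*Proof* (a) After $\theta$ is integrated out, the score for $\alpha_j(t)$ is $\sum_ix_{ij}E\{\psi_i(t)\mid\mathcal D\}$. Changing the sign of one $e_i$ preserves the law of $\mathcal D$ and the posterior of $\theta$, and it changes the sign of $\psi_i$ only. The summands are therefore uncorrelated, and the Fisher information equals $n(E\mathcal I_{tt}-\Lambda_t)$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the reciprocal of the sum of the model and prior information. For $\alpha_j(t)$ it gives
$$\frac1{n(E\mathcal I_{tt}-\Lambda_t)+C}\ge\frac1n\Big\{\frac1{E\mathcal I_{tt}}+\lambda^2\Lambda_t-\frac{C\lambda}N\Big\},$$
by convexity. Moreover,
$$E\frac1{\mathcal I_{tt}}-\frac1{E\mathcal I_{tt}}=E\frac{(\mathcal I_{tt}-E\mathcal I_{tt})^2}{\mathcal I_{tt}(E\mathcal I_{tt})^2}\le8\lambda^3\operatorname{var}(\mathcal I_{tt}).$$
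Summing over $j$ and $t$ proves (a).

(b) Conditioning on $\theta_{-t}$ can only decrease $\Lambda_t$. Let $\vartheta,\vartheta'$ be independent draws from the posterior of $\theta_t$ given $\theta_{-t}$ and subjects $2,\dots,n$, and let $\bar\vartheta$ be the posterior mean. The mutual information between $\theta_t$ and those subjects is at most $r/4$. Pinsker's inequality and the independence of the coordinates of $\theta_t$ give $E|\bar\vartheta|^2\le r/2$. Hence $E|\vartheta-\vartheta'|^2\ge r$ for each $\theta_{-t}$.

When $t\in S_1$, we have $\psi_1(t)=-\partial_y\log f_{\theta_t}$. For real $a,s,s'$ and nonnegative $f,f'$,
$$\tfrac12\{(a-s)^2f+(a-s')^2f'\}\ge\tfrac14(s-s')^2\min(f,f').$$
Apply this with $a$ equal to any predictor of $\psi_1(t)$, and integrate over $\vartheta,\vartheta',z$ and $y$. The result follows from (A.9). □

### A.2 Proofs of Theorem 1 and Corollary 2

Fix a fold $c$. Let $b=\tilde\alpha_c-\alpha$, $P_i=P_{S_i}(V)$ and $F_i=J(\hat V_c)^{-1}P_{S_i}(\hat V_c)$. Then $\hat\alpha-\alpha^*=\sum_cR_c$, where
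$$R_c=\frac1n\sum_{i\in I_c}\{(F_i-J^{-1}P_i)e_i+(I_D-F_i)bx_i\}x_i^T .$$
Condition on the other folds. Since $EF_i=I_D$, the summands are independent and centered. The vector in braces is also uncorrelated with $J^{-1}P_ie_i$. Indeed, $Ee_i=0$ and
$$E\{(F_i-J^{-1}P_i)VP_iJ^{-1}\}=E(F_i)J^{-1}-J^{-1}=0 .$$
Thus $ER_c=0$ and $E\{R_c(\alpha^*-\alpha)^T\}=0$. This proves unbiasedness and the equality in the theorem.

The matrix $b$ is independent of $F_i$, and $Ebb^T\preceq(C/N)V$ by Lemma 1. Let $X$ be as in Lemma 2 with $W=\hat V_c$, so that $E(F_iVF_i^T\mid\hat V_c)=J^{-1}+X$. For every nonrandom matrix $\mathcal K$, we obtain
$$E\|\mathcal KR_c\|^2\le\frac Cn\Big\{E\operatorname{tr}(\mathcal KX\mathcal K^T)+\frac1N\operatorname{tr}(\mathcal KJ^{-1}\mathcal K^T)\Big\}.\tag{A.10}$$
Lemma 3 and Jensen's inequality give $E\omega(\delta)\le C\rho$, and $1/N\le D/n\le\rho$. Theorem 1 follows from Lemma 2 on taking $\mathcal K=I_D$. If $V$ is known, then $X=0$, which gives the last assertion.

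For Corollary 2, the orthogonality above shows that the excess risk is $E\|\mathcal K\sum_cR_c\|^2$. By (A.10) and $J^{-1}\succeq\lambda I_D$, it suffices to prove $\operatorname{tr}(\mathcal KX\mathcal K^T)\le Cm^7\omega(\delta)\lambda\|\mathcal K\|^2$.

In the notation of Lemma 2, $X\preceq A^{-1}MA^{-1}$ and $M\preceq E(\|\Delta_{SS}\|^2\Pi_S)$. Hence
$$\operatorname{tr}(\mathcal KX\mathcal K^T)\le\max_t|\mathcal KA^{-1}\iota_t|^2\,E(|S|\,\|\Delta_{SS}\|^2).$$
By (A.6) and $\|\Gamma\|_{\rm op}\le2\kappa D$, the expectation is at most
$$(m+2)(m\delta^2+\pi^2\|\Delta\|^2)\le Cm^4\omega(\delta).$$
Write $A=A_0+O$, where $A_0$ is the diagonal part. The diagonal entries are at least $\pi/\kappa$, and the entries of $O$ are at most $\pi^2$ in absolute value. Since $A^{-1}=A_0^{-1}-A^{-1}OA_0^{-1}$ and $\|A^{-1}\|_{\rm op}\le CD$, each column of $A^{-1}$ has $\ell_1$ norm at most $C\lambda m^2$. Thus $|\mathcal KA^{-1}\iota_t|^2\le C\lambda^2m^4\|\mathcal K\|^2/D$, which gives the required bound. □

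### A.3 Proof of Theorem 2

Let $n_+=\max(n,C_0D)$, and define $N_+$ and $\rho_+$ with $n_+$ in place of $n$. Set
$$r=\big\lfloor\min\{(N_+m)^{1/2},D/2\}\big\rfloor,\qquad a^2=\frac r{24N_+m},\qquad g=\Big\lfloor\frac D{2r}\Big\rfloor .$$
For $C_0\ge4$ we have $r\ge m$, $a^2r\le1/24$ and $ma^2\asymp\rho_+$.

Form $r$ disjoint groups of $g$ sites, and let $\mathcal T_1$ be the set of remaining sites, so that $|\mathcal T_1|\ge D/2$. Let $\eta(t)=\phi_t^T\xi$ with $\xi\sim N(0,I_r)$. For $t$ in group $k$, take $\phi_t=\iota_k$. For $t\in\mathcal T_1$, take $\phi_t=a\theta_t$, where the $\theta_t$ are independent and uniform on $\{\pm1\}^r$. Let $\Phi$ have rows $\phi_t^T$. Then $V=I_D+\Phi\Phi^T\in\mathcal V$ and $\mathcal I=J$, and $V_{tt}$ does not depend on $\theta$. We bound the terms in Lemma 4(a).

*The loss of information.* Fix $t\in\mathcal T_1$ and $\theta_{-t}$. Let $\hat\xi=E(\xi\mid z)$ and $\Upsilon=\operatorname{cov}(\hat\xi\mid S)=\Phi^TP_{S\setminus t}(V)\Phi$. Neither depends on $\theta_t$. Given $z$, the variable $e(t)$ is $N(\mu,v)$, where
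$$\mu=\phi_t^T\hat\xi,\qquad v=V_{tt}-\phi_t^T\Upsilon\phi_t\in[1,2].$$
We have $\operatorname{tr}\Upsilon\le|S|$. Using only the grouped sites gives $\Upsilon\succeq\operatorname{diag}\{n_k/(1+n_k)\}$, where $n_k\sim\mathrm{Bin}(g,\pi)$. Since $m/(4r)\le g\pi\le1/2$, it follows that $E\Upsilon\succeq\{m/(16r)\}I_r$.

With $f_0=N(0,V_{tt})$,
$$N\,E\,\mathrm{KL}(f_{\theta_t}\|f_0)=\tfrac N2E\log(V_{tt}/v)\le\tfrac N2E(\phi_t^T\Upsilon\phi_t)\le\tfrac12Nma^2\le r/4 .$$

Let $(\mu,v)$ and $(\mu',v')$ correspond to two values $\vartheta,\vartheta'$ of $\theta_t$. If $|\mu|,|\mu'|\le1$, both densities exceed a positive constant on $[-1,1]$. The integral in (A.9) is then at least
$$c\{(1/v-1/v')^2+(\mu/v-\mu'/v')^2\}\ge c(\mu-\mu')^2 .$$
Given $S$, the pair $(\mu,\mu')$ is centered Gaussian with variances at most $1/24$. So $\max(|\mu|,|\mu'|)>1$ has probability at most $1/12$. By the Cauchy–Schwarz inequality, this event carries at most half of $E\{(\mu-\mu')^2\mid S\}$. Hence (A.9) holds with $\beta=ca^2m/r$, and
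$$\Lambda_t\ge c\pi\rho_+,\qquad t\in\mathcal T_1.\tag{A.11}$$

*The remaining terms.* Now let $t$ be any site. Let $\hat e$ and $v$ be the conditional mean and variance of $e(t)$ given $z$, and put $\gamma_t=\pi\sum_{t'\ne t}V_{tt'}^2$. Since $V\succeq I_D$, we have $E\hat e^2\le\gamma_t$. Also $J_{tt}=\pi E(1/v)$. Therefore
$$0\le\lambda J_{tt}-1/V_{tt}\le\gamma_t,\qquad\text{and so}\qquad\operatorname{var}(J_{tt})\le\pi^2E\gamma_t^2 .$$
For fixed $\theta$, consider
$$\chi=\frac{1_{t\in S}\{e(t)-\hat e\}+\pi\hat e}{vJ_{tt}} .$$
It has the form $u_S^Te$, with $u_S$ supported on $S$ and $Eu_S=\iota_t$. Thus $E(\chi Pe)=\iota_t$, and the Cauchy–Schwarz inequality gives
$$(J^{-1})_{tt}\le E\chi^2=\frac1{J_{tt}}+\frac{\pi^2E(\hat e^2/v^2)}{J_{tt}^2}\le\frac1{J_{tt}}+4\gamma_t .$$

We claim that $E\gamma_t^2\le C\rho_+^2$. The other sites in the group of $t$, if there are any, contribute $\pi(g-1)$ to $\gamma_t$. This vanishes if $r=\lfloor D/2\rfloor$, and otherwise it is at most $m/(2r)\le(D/n_+)^{1/2}=\rho_+$. Every other off-diagonal entry of $V$ is $0$, $\pm a$ or $a^2\theta_t^T\theta_{t'}$, and has fourth moment at most $3a^4$. Minkowski's inequality and $ma^2\asymp\rho_+$ prove the claim.

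By Lemma 4(a) and (A.11), the Bayes risk exceeds $E\mathcal B(V)$ by at least
$$\frac{p\lambda D}n\Big\{c\rho_+-C\rho_+(\rho_++\pi)-\frac CN\Big\},$$
where $c$ and $C$ do not depend on $C_0$. The Bayes risk of a nearly minimax estimator is at most about $\mathcal R\,E\mathcal B(V)$, and $E\mathcal B(V)\asymp p\lambda D/n$. Since $\rho_+\le C_0^{-1/2}$ and $\pi\le1/C_0$, taking $C_0$ large gives $\mathcal R\ge1+c\rho_+-C/N$.

If $n<C_0D$, then $\rho_+=C_0^{-1/2}$. If $n\ge C_0D$, then $N\rho=\min\{m(n/D)^{1/2},D\}\ge C_0^{1/2}$, so the last term is absorbed. This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. □

### A.4 Proof of Theorem 3

Fix a fold $c$. Write $\hat\psi$, $\hat{\mathcal I}$ and $\hat\ell$ for the quantities computed from $\hat G_c$, and put $d=\|\hat G_c-G\|_w$.

*Estimation of the law.* Comparing the values of (6) at $\hat G_c$ and at $G$ gives
$$d^2\le4\sup_h|\bar k_h-E_Gk_h| .$$
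The function $k_h$, and the $\ell_1$ norms of its gradients in $h$ and in $y$, are bounded by $F=\exp\{C\sum_{t\in S}(1+|y_t|)\}$. The coordinates are independent given $\eta$, so $EF^2\le(1+C\pi)^D\le e^{Cm}$. The same bound holds after shifting each $y_t$ by a bounded amount.

The clipped estimate $\bar\alpha_c$ is independent of $I_{c+2}$, and the mean absolute error of each of its rows is at most $CN^{-1/2}$. Replacing the residuals in $\bar k_h$ by the true errors therefore changes the expected supremum by at most $e^{Cm}N^{-1/2}\le e^{Cm}(D/n)^{1/2}$.

The class $\{k_h\}$ is $F$-Lipschitz for the maximum norm on $[-L,L]^D$. Its $L_2$ bracketing numbers at radius $x(EF^2)^{1/2}$, for $0<x\le1$, are thus at most $(C/x)^D$. The bracketing maximal inequality (van der Vaart and Wellner 1996, Theorems 2.7.11 and 2.14.2) bounds the expected supremum by $C(EF^2)^{1/2}(D/n)^{1/2}$. Consequently,
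$$Ed^2\le e^{Cm}(D/n)^{1/2}.\tag{A.12}$$

*Scores and information.* In this paragraph $\hat G_c$ is held fixed. The vector $\hat\mu=\nabla\log\hat\ell$ is a posterior mean of $\Pi_S\eta$, so its entries are bounded by $L$. We have
$$\psi-\hat\psi=\{\nabla(\hat\ell-\ell_G)-\hat\mu(\hat\ell-\ell_G)\}/\ell_G,\qquad w\ge\max(1/\ell_G,|S|).$$
Hence $E_G|\hat\psi-\psi|^2\le Cd^2$.

Let $\Xi=E_G(\hat\psi\psi^T)=E_G\nabla\hat\psi$. Since $\mathcal I\preceq\pi I_D$, we get $\|\Xi-\mathcal I\|^2\le\pi E_G|\hat\psi-\psi|^2$. Moreover, $\hat{\mathcal I}-\Xi=E_0\{(\hat\ell-\ell_G)\nabla\hat\psi\}$.

The first and second partial derivatives of $\hat\mu$ are posterior cumulants. So those of $\hat\psi$ are bounded by $C$, and they vanish unless all indices lie in $S$. Applying the Cauchy–Schwarz inequality entrywise gives $\|\hat{\mathcal I}-\Xi\|^2\le C\pi E_0\{|S|^2(\hat\ell-\ell_G)^2\}$. In summary,
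$$E_G|\hat\psi-\psi|^2\le Cd^2,\qquad \|\Xi-\mathcal I\|^2+\|\hat{\mathcal I}-\Xi\|^2\le C\pi d^2 .\tag{A.13}$$

*Expansion of the estimator.* Let $\psi_i$ and $\hat\psi_i$ be the two scores evaluated at $(S_i,\Pi_ie_i)$. Put $b=\tilde\alpha_c-\alpha$, which is independent of $\hat G_c$, and let
$$\Psi=\frac1n\sum_i\mathcal I^{-1}\psi_ix_i^T,\qquad \nu_i=\hat\psi\{S_i,\Pi_i(e_i-bx_i)\}-\hat\psi_i .$$
Then $E\|\Psi\|^2=\mathcal B^*(G)$, and $\hat\alpha^{\rm np}-\alpha=\Psi+\sum_c(R_c+R_c')$, where
$$R_c=(I_D-\hat{\mathcal I}^{-1}\Xi)\,b\,\Omega_c+\frac1n\sum_{i\in I_c}\{\hat{\mathcal I}^{-1}(\hat\psi_i-E_G\hat\psi)-\mathcal I^{-1}\psi_i\}x_i^T,$$
$$R_c'=\frac1n\hat{\mathcal I}^{-1}\sum_{i\in I_c}(\nu_i+\Xi bx_i+E_G\hat\psi)x_i^T .$$

By Lemma 1, both inverse information matrices have operator norm at most $CD$, and $Ebb^T\preceq(CD/n)I_D$. By (A.13), $\|\hat{\mathcal I}^{-1}-\mathcal I^{-1}\|^2\le CD^4\pi d^2$. Therefore
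$$E\|R_c\|^2\le\frac Cn\big(D^3\pi+D^2+D^4\pi^2\big)Ed^2\le Cm^2\frac{D^2}nEd^2 .\tag{A.14}$$

We split $R_c'$ into three parts.

- The derivative bounds give $E|\nu_i|^2\le Cm^3/N$. Given the other folds, the centered part of the $\nu_i$ thus contributes at most $Cm^3D^2/(nN)$ to $E\|R_c'\|^2$.
- By Taylor's theorem, entry $t$ of the conditional mean of $\nu_i+\Xi bx_i$ is bounded by $CE\{1_{t\in S}|S|\sum_{t'\in S}|b_{t'}|^2\mid b\}$. By Lemma 1(c), this has $L_2$ norm at most $C\pi m^2/N$. It contributes at most $Cm^4D^3/n^2$.
- Each entry of $E_G\hat\psi=E_G(\hat\psi-\psi)$ is at most $2L\pi$ in absolute value, and $|\sum_{i\in I_c}x_i|\le C$ by (A.1). This part contributes at most $Cm^2D/n^2$.

Hence
$$E\|R_c'\|^2\le Cm^4\frac{D^2}n\cdot\frac Dn .\tag{A.15}$$

*Orthogonality.* We show that $E\operatorname{tr}(\Psi^TR_c)=0$. Given $I_{c+2}$ and $I_{c+3}$, the matrix $R_c$ is centered, so the terms of $\Psi$ from those folds contribute nothing. The terms from $I_c$ contribute
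$$n^{-1}\operatorname{tr}(\Omega_c)\,E\operatorname{tr}\{(\hat{\mathcal I}^{-1}\Xi-I_D)\mathcal I^{-1}\}.$$
The terms from $I_{c+1}$ are correlated with $R_c$ only through $b$. By (A.3) and $E\{(Z_i-EZ_i)\psi_i^T\}=I_D$, they contribute the same quantity with the opposite sign.

It follows that
$$E\|\hat\alpha^{\rm np}-\alpha\|^2\le\mathcal B^*(G)+E\Big\|\sum_c(R_c+R_c')\Big\|^2+2\Big\{\mathcal B^*(G)\,E\Big\|\sum_cR_c'\Big\|^2\Big\}^{1/2}.$$
Since $\mathcal B^*(G)\ge D^2/(nm)$, the theorem follows from (A.12), (A.14) and (A.15). □

### A.5 Proof of Theorem 4

Let $\Theta$ be uniform on $\{\pm1\}^{D\times r}$, with rows $\theta_t^T$. Let $\eta=\Theta\xi$, where $\xi$ is uniform on the $2r$ vectors $\pm\iota_k\in\mathbb R^r$. Write $f_0$ for the density of $\frac12N(1,1)+\frac12N(-1,1)$.

*Proof of (i).* Here $C_m$ denotes constants depending only on $m$ and $L$. Fix $t$ and the matrix $\Theta_{-t}$ of the other rows. Let $q=E(\xi\mid z)$ and $\mu=\theta_t^Tq$. Given $z$, the density of $e(t)$ is
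$$f_\mu(y)=f_0(y)(1+\mu\tanh y).$$
Each posterior probability of $\xi$ is at most $r^{-1}\exp\{2\sum_{t'\in S}|e(t')|\}$, and $|q|^2$ is at most the largest of them. Since $q$ is independent of $\theta_t$, we obtain $E\mu^2\le C_m/r$ and $E\mu^4\le C_m/r^2$. Also $\mathrm{KL}(f_\mu\|f_0)\le\mu^2$. The information condition of Lemma 4(b) therefore holds for $r=\lceil C_mN^{1/2}\rceil$, with $C_m$ large.

On $[-1,1]$ we have $f_\mu\ge c$ and $|\partial_\mu\partial_y\log f_\mu|\ge c$. So the integral in (A.9) is at least $c(\mu-\mu')^2$. Comparing $q$ with the best linear predictor of $\xi$ from $\lambda\Pi_{S\setminus t}e$ gives
$$Eqq^T\succeq r^{-2}\,\Theta_{-t}^T\big(\Theta_{-t}\Theta_{-t}^T/r+2\lambda I\big)^{-1}\Theta_{-t}.$$
If $r\le cD$, then $\Theta_{-t}^T\Theta_{-t}\succeq(D/4)I_r$ with probability at least $1/2$ (Vershynin 2018, Theorem 4.6.1). On that event $Eqq^T\succeq I_r/(9r^2)$. Thus (A.9) holds with $\beta=c/r^2$, and $\Lambda_t\ge c\pi/r$.

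The Fisher information for location of $f_\mu$ is a bounded even function of $\mu$, smooth on $(-1,1)$. It therefore differs from $i_0$ by at most $C\mu^2$, which gives $\operatorname{var}(\mathcal I_{tt})\le C_m\pi^2/r^2$.

Write $\mathcal I=\mathcal I_0+O$, with $\mathcal I_0$ diagonal. By (A.2), the entries of $O$ are at most $\pi^2$ in absolute value. Hence
$$(\mathcal I^{-1})_{tt}-1/\mathcal I_{tt}=(O\mathcal I^{-1}O)_{tt}/\mathcal I_{tt}^2\le Cm^2 .$$
By Lemma 4(a), the Bayes risk exceeds $E\mathcal B^*(G)$ by at least
$$\frac{p\lambda D}n\Big(\frac cr-\frac CN-\frac{C_m}{r^2}-\frac{Cm^3}D\Big).$$
If $C_mD\le n\le c_mD^3$ with suitable constants, then $N$ is large and $r/D$ is small, so the bracket exceeds $c/(2r)$. Since $E\mathcal B^*(G)\le C\lambda D/n$, part (i) follows.

*Proof of (ii).* Take $r=\lceil e^{m/10}\rceil$, so that $N/r\to0$. We first bound the oracle's risk. Knowing $\Theta$, estimate $\xi$ by maximum likelihood. A competing value that differs from the truth at $j$ observed sites is at least as likely with probability at most $e^{-j/2}$. Averaging over $\Theta$ and $S$, this probability is at most
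$$\{1-\pi(1-e^{-1/2})/2\}^D\le e^{-m/6}.$$
The error probability is thus at most $2re^{-m/6}$. By (A.2), the matrix $\mathcal E=\pi I_D-\mathcal I\succeq0$ satisfies
$$E\operatorname{tr}\mathcal E\le4(m+1)(2re^{-m/6})^{1/2}\to0 .$$
Since $\mathcal I^{-1}=\lambda I_D+\lambda\mathcal I^{-1}\mathcal E$ and $\|\mathcal I^{-1}\|_{\rm op}\le CD$, we get $E\mathcal B^*(G)=\{1+o(1)\}pD/N$.

To bound the Bayes risk below, reveal every $\xi_i$ but not $\Theta$. The sites are then independent. At site $t$, group the observed subjects by the index $k$ for which $\xi_i=\pm\iota_k$. These groups are independent.

A group consisting of the single subject $i$ carries information $x_{ij}^2i_0$ about $\alpha_j(t)$. Any other group carries at most the sum of its $x_{ij}^2$, which is its information when $\Theta$ is known. An observed subject shares its group with probability at most $N/r$. The total information is therefore at most $N(i_0+N/r)$.

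By the van Trees inequality, the Bayes risk is at least $pD/\{N(i_0+N/r)+C\}$. Dividing by $E\mathcal B^*(G)$ proves (ii). □
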